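\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}
\newtheorem{prob}[defn]{Problem}
\newtheorem{ass}[defn]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cls}{\mathscr{P}}
\DeclareMathOperator{\var}{var}

\title{\LARGE\bf A complete LMI hierarchy for size-independent exponential consensus of polynomial formations near compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical polynomial agents coupled through a constant symmetric matrix with zero row sums. Only bounds on its eigenvalues and on the total negative edge weight at each node are known. Given a compact convex set with nonempty interior, described by polynomial inequalities, we build a hierarchy of linear matrix inequalities (LMIs) whose sizes do not involve the number of agents. We prove that some level is feasible if and only if the trajectories staying in a neighbourhood of the set reach consensus exponentially, uniformly over all such formations of all sizes. When the set is invariant, the certified rates converge to the optimal uniform rate on the set itself. The same holds for balanced directed graphs under a singular value bound. No bound on the required level is given. Two examples illustrate the result.
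\end{abstract}

\section{Introduction}

A formation may contain so many agents that a test on its complete state is out of reach, and its graph is often known only through a few bounds. One therefore looks for tests that cover a whole class of graphs at a cost unrelated to their size. For identical linear agents this is well understood. Diagonalising the interconnection leaves one small system depending on an eigenvalue, and nothing is lost in the process \cite{fax,mv}.

For nonlinear agents, the available tests are sufficient conditions. They rely on a constant contraction metric \cite{arcak}, on a Riemannian metric with additional structure \cite{cellier}, or on polynomial functions of the errors computed by sum of squares (SOS) programming \cite{han,zhang22,zhang26}. Necessary conditions of stabilisability type are given in \cite{andrieu}. The work closest to ours is that of Massioni and Scorletti \cite{ms}, who proposed a sufficient LMI test for polynomial agents, based on a quadratic Lyapunov function, which uses only an interval containing the nonzero eigenvalues (see however Remark~\ref{rem:gap}). Converse theorems for polynomial Lyapunov functions \cite{peet,pp} concern one system of fixed dimension, so they do not tell whether a size-independent test can be exact.

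In this paper we give a size-independent test that is necessary as well as sufficient; to our knowledge it is the first one for general polynomial agents. It is a hierarchy of LMIs for the model of \cite{ms}. The property that it characterises (Theorem~\ref{thm:main}) is exponential consensus along the trajectories that stay near a compact convex set, uniformly over all constant symmetric patterns with given bounds on the spectrum and on the negative weights. Theorem~\ref{thm:dir} covers balanced directed graphs under a singular value bound; their Laplacians need not be diagonalisable. For a cubic agent we show that the hierarchy succeeds exactly when the spectral gap exceeds $1/4$, whereas a Lyapunov function of the relative states needs a gap of at least $1/3$.

Several ingredients come from earlier work. Constraints (C2) and (C3) below are the spectral constraints used by Colla and Hendrickx \cite{colla} in size-independent relaxations for optimisation algorithms. Formal moments are used as in \cite{kmv}; related certificates for graphs and for problems of arbitrary dimension appear in \cite{ls,lc}. Those certificates allow a small additive error, which is not acceptable here because Lyapunov inequalities are tight at consensus. We obtain an error proportional to the disagreement through the method of pure states on ideals \cite{bss}. Integrating along the flow and then approximating by polynomials is the strategy of \cite{peet,pp}. What we add is a proof that the pure states are approximated by finite formations of the given class, and a converse Lyapunov construction that is uniform in the size and needs no invariant set.

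\section{Preliminaries}

\subsection{Notation}
The vector of ones is $\one$, and $J=I-\one\one^\top/N$. For $u=(u_1,\dots,u_N)$ with scalar or vector entries, we put $\av u=N^{-1}\sum_iu_i$, $\|u\|^2=\av{|u|^2}$, $\|u\|_\infty=\max_i|u_i|$ and
\begin{equation}
\var u=\|u-\av u\|^2=\frac1{2N^2}\sum_{i,j}|u_i-u_j|^2.
\label{eq:var}
\end{equation}
Functions and products act agent by agent. The closed $\epsilon$-neighbourhood of a set $K$ is $K_\epsilon$. Positive constants $C,c$ may change from line to line, but they never depend on the number of agents or on the choice of the pattern in its class.

\subsection{Agent dynamics and formations}
Let $f,g:\R^n\to\R^n$ be polynomial maps.

\begin{defn}[Formation]
The formation with pattern $P\in\R^{N\times N}$ is the system
\begin{equation}
\dot x_i=f(x_i)+\sum_{j=1}^NP_{ij}\,g(x_j),\qquad i=1,\dots,N.
\label{eq:sys}
\end{equation}
Its disagreement is $D=\var x$.
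\end{defn}

This is the model $\dot x=(I_N\otimes A_a+P\otimes A_b)\chi$ of \cite{ms}, where $A_a$ and $A_b$ list the coefficients of $f$ and $g$.

\begin{ass}\label{ass:P}
Numbers $a<b$ and $\kappa$ are given, with $b>0$ and $\kappa\ge\max(0,-a)$. The class $\cls$ consists of all symmetric matrices $P$, of any size, such that $P\one=0$ and
\begin{equation}
aJ\preceq P\preceq bJ,\qquad \sum_{j\ne i}\max(P_{ij},0)\le\kappa\quad\forall i.
\label{eq:class}
\end{equation}
\end{ass}

The choice $\kappa=0$ gives Laplacians with nonnegative weights, and every pattern allowed in \cite{ms} lies in one of these classes. Put $W=bI-P$. Its diagonal is nonnegative, so the row condition in \eqref{eq:class} is equivalent to
\begin{equation}
Wv\ge-\kappa\one\quad\text{for all }v\in[0,1]^N.
\label{eq:row}
\end{equation}
The absolute row and column sums of $P$, and hence its spectral norm, are at most $\Delta=2b+2\kappa$.

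\begin{ass}\label{ass:K}
The set $K=\{\xi\in\R^n:p_j(\xi)\ge0\ \forall j\}$, defined by finitely many polynomials, is compact and convex and has nonempty interior.
\end{ass}

A \emph{snapshot} is a pair $(P,x)$ with $P\in\cls$ and $x\in K^N$. We call $K$ \emph{invariant} if $K^N$ is forward invariant for every $P\in\cls$. Invariance is assumed only where stated.

\subsection{Problem formulation}

\begin{defn}[Uniform consensus]
Uniform consensus holds on $X\subset\R^n$ at rate $\alpha>0$ if there is $C$ such that
\begin{equation}
D(t)\le C\exp(-2\alpha t)\,D(0)
\label{eq:uc}
\end{equation}
for all $P\in\cls$, all $t\ge0$, and all solutions of \eqref{eq:sys} whose agents stay in $X$ during $[0,t]$.
\end{defn}

In particular $|x_i-x_j|\to0$ along every solution that remains in $X^N$.

\begin{prob}\label{prob}
Characterise uniform consensus by LMIs whose size does not involve $N$.
\end{prob}

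\begin{rem}\label{rem:gap}
We cannot build on Theorem~7 of the preprint \cite{ms}, because it does not hold as printed there. Take $n=1$, $f(\xi)=\xi$, $g=0$, the monomials $(1,\xi,\xi^2)$, and the slack matrix that represents $2\cdot1\cdot\xi^2-2\,\xi\cdot\xi$. With $l=1$ and $L_1=1$, its conditions read $\lambda_i>0$ and $\operatorname{diag}(3\lambda_i-2\tau,0)\preceq0$. They hold on any connected graph for large $\tau$, yet the agents diverge. The proof discards the block of the zero eigenvalue, where the slack term equals $2\tau ND$. No result of \cite{ms} is used below.
\end{rem}

\section{Formation Lyapunov function}

We need expressions that make sense for every $N$. We use polynomials in formal variables of two kinds.

The \emph{local variables} are $e_1,\dots,e_n$ and, recursively, one variable $z_\mu$ for each nonconstant monomial $\mu$ in local variables. The \emph{global variables} are $s_1,\dots,s_n$ and one variable $m_\mu$ for each monomial $\mu$ of degree at least two in local variables. On a snapshot they take the values
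\[
s=\av x,\quad e=x-s,\quad z_\mu=P\mu,\quad m_\mu=\av\mu .
\]
Thus a local variable has one value per agent. We give grade $1$ to $e_k$ and $s_k$, add grades in products, give $m_\mu$ the grade of $\mu$, and give $z_\mu$ that grade plus one. There are finitely many monomials of each grade.

Let $\cA$ be the ring of polynomials in all the variables, $\cS$ the ring of polynomials in the global ones, and $\cQ$ the ideal of $\cS$ generated by the $m_\mu$. Define $\cS$-linear maps $\sP:\cA\to\cA$ and $\av\cdot:\cA\to\cS$ by $\sP1=0$, $\av1=1$ and
\[
\sP\mu=z_\mu,\qquad
\av\mu=\begin{cases}0,&\deg\mu=1,\\ m_\mu,&\deg\mu\ge2.\end{cases}
\]
Put $\sW=b-\sP$ and $\var u=\av{(u-\av u)^2}$. Both $\var u$ and $D=\av{|e|^2}$ lie in $\cQ$. The product rule and the formulas
\begin{gather*}
\dot s=\av{f(s+e)},\qquad \dot e=f(s+e)-\dot s+\sP g(s+e),\\
\dot z_\mu=\sP\dot\mu,\qquad \dot m_\mu=\av{\dot\mu}
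\end{gather*}
define a linear map $u\mapsto\dot u$ on $\cA$, whose value is the derivative along \eqref{eq:sys}. It preserves $\cQ$, since every term of $\dot\mu$ contains a local variable when $\deg\mu\ge2$.

\begin{defn}[Formation Lyapunov function candidate]
A candidate is any $V\in\cQ$.
\end{defn}

The candidates $x^\top(\sum_jP^j\otimes L_j)x$ of \cite{ms}, divided by $N$, are the special case $\sum_j\av{e^\top L_j\sP^je}$.

Next we describe certificates of nonnegativity. Choose $R$ with $K\subset[-R,R]^n$. On snapshots each variable $y$ satisfies $|y|\le c_y$, where $c_{s_k}=R$, $c_{e_k}=2R$, $c_{m_\mu}=\mu(c)$ and $c_{z_\mu}=\Delta\mu(c)$. Here $\mu(c)$ is $\mu$ evaluated at the bounds of its variables. Let $\Gamma$ be the list of the polynomials
\[
1,\qquad c_y^2-y^2,\qquad p_j(s+e),\qquad p_j(s),
\]
and let $\cM$ be the set of finite sums of terms $u^2\gamma$ with $u\in\cA$, $\gamma\in\Gamma$. By Putinar's theorem \cite{putinar}, a polynomial that is positive on the box $\{|y|\le c_y\}$ of its variables is an SOS plus SOS multiples of the $c_y^2-y^2$, so it belongs to $\cM$.

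To describe edges, take a second, primed, copy of the local variables. Let $\cM'$ be the set of finite sums of terms $U^2\gamma_1\gamma_2'$, where $U$ is a polynomial in all the variables, primed or not, and $\gamma_1,\gamma_2\in\Gamma$. Let $[\,\cdot\,]$ be the $\cS$-linear map with $[uv']=\av{u\sW v}$.

\begin{defn}[Certificates]
The cone $\cC\subset\cS$ consists of the finite sums of the following terms, where $u,v,h\in\cA$:
\begin{itemize}
\item[(C1)] $\av u$ with $u\in\cM$;
\item[(C2)] $\av{u\sP u}-a\var u$ and $b\var u-\av{u\sP u}$;
\item[(C3)] $\av{u\sP v}-\av{v\sP u}$;
\item[(C4)] $[G]+\kappa\av h$ with $G\in\cM'$ and $h-G\in\cM'$.
\end{itemize}
The subcone $\cC_r$ is obtained by limiting all the polynomials $u,v,h,U,\gamma$ involved to grade at most $r$.
\end{defn}

Write the sums of squares, and the sums of terms (C2), with positive semidefinite Gram matrices \cite{parrilo} and compare coefficients. Membership in $\cC_r$ then becomes a finite LMI problem in which $N$ does not appear.

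The cone $\cC$ is stable under multiplication by squares of elements of $\cS$. Taking $G=uv'$ and $h=u$ gives
\begin{equation}
\av{u(\sW v+\kappa)}\in\cC\quad\text{if }u,\ v,\ 1-v\in\cM.
\label{eq:edge}
\end{equation}

\begin{lem}\label{lem:unit}
The elements of $\cC$ are nonnegative on all snapshots. For every $q\in\cQ$ there is $C$ with $CD\pm q\in\cC$.
\end{lem}
\begin{proof}
Nonnegativity is clear for (C1)--(C3). The value of (C4) is $N^{-1}\sum_i(\sum_jW_{ij}G_{ij}+\kappa h_i)$ with $0\le G_{ij}\le h_i$, which is nonnegative by \eqref{eq:row}.

Any $q\in\cQ$ is a sum of terms $\av{tz\tilde z}$, with $t\in\cA$ and $z,\tilde z$ local variables. For large $C$ we have $C\pm t\in\cM$, and
\begin{multline*}
2C(z^2+\tilde z^2)\pm4tz\tilde z\\
=(C\pm t)(z+\tilde z)^2+(C\mp t)(z-\tilde z)^2\in\cM.
\end{multline*}
So it suffices to prove $CD-\av{z^2}\in\cC$ for each local variable $z$. This is clear for $z=e_k$. Let $z=z_\mu$. By (C1) and (C2),
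\begin{equation}
\Delta\av{u^2}\mp\av{u\sP u}\in\cC.
\label{eq:bounded}
\end{equation}
Adding the two instances $u=\Delta\mu\pm z$ and using (C3), we get $\Delta^2\av{\mu^2}-\av{z^2}\in\cC$. If $\tilde z$ is a variable dividing $\mu$, then $C\av{\tilde z^2}-\av{\mu^2}\in\cC$. Induction on the grade ends the proof.
\end{proof}

\section{Main result}

The main theorem needs two preparations. We first show that $\cC$ captures every valid inequality, up to an arbitrarily small multiple of $D$. We then show how to obtain elements of $\cQ$ from trajectories. Assumptions~\ref{ass:P} and~\ref{ass:K} hold throughout this section.

\subsection{Completeness of the certificates}

Let $w$ be a finite probability vector with positive entries, and let $J_w=I-\one w^\top$. A \emph{weighted pattern} is a matrix $P$ that is self-adjoint in $\ell^2(w)$, has $P\one=0$, and satisfies \eqref{eq:class} in that space with $J_w$ in place of $J$. Together with states in $K$ it forms a \emph{weighted snapshot}, on which averages are taken with respect to $w$. The bounds $c_y$ remain valid. Fix $\lambda_*$ with $\max(a,0)<\lambda_*<b$ and put
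\begin{equation}
P_\eta=(1-\eta)P+\eta\lambda_*J_w.
\label{eq:mix}
\end{equation}

\begin{lem}\label{lem:weights}
If $q\in\cQ$ is nonnegative on all snapshots, it is nonnegative on all weighted snapshots.
\end{lem}
\begin{proof}
For $0<\eta<1$, the matrix $P_\eta$ satisfies the spectral bounds strictly on $\one^\perp$, and the row condition with $(1-\eta)\kappa$. It remains a weighted pattern when $w$ is replaced by a close rational probability vector $\tilde w$ and row $k$ is multiplied by $w_k/\tilde w_k$. By continuity we may thus assume that all $Nw_k$ are integers for some $N$.

Replace node $k$ by $Nw_k$ agents with the same state. Put $\tilde W_{ij}=W_{kl}/(Nw_l)$ when $i$ is a copy of $k$ and $j$ a copy of $l$. This matrix is symmetric and satisfies \eqref{eq:row}. It acts as $W$ on vectors that are constant on copies, and as zero on their orthogonal complement. Hence $bI-\tilde W\in\cls$, and all variables keep their values.
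\end{proof}

We use the following criterion of Effros, Handelman and Shen; see \cite[Section~2]{bss}. Let $\mathcal K$ be a convex cone in a real vector space, and let $D\in\mathcal K$ be such that every vector $q$ satisfies $CD+q\in\mathcal K$ for some $C$. Consider the convex set of linear functionals $\varphi$ that are nonnegative on $\mathcal K$ and have $\varphi(D)=1$. Its extreme points are called \emph{pure states}. If $\varphi(q)>0$ for all pure states, then $q\in\mathcal K$.

\begin{lem}\label{lem:pos}
If $q\in\cQ$ is nonnegative on all snapshots, then $q+\epsilon D\in\cC$ for every $\epsilon>0$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:unit} the criterion applies to the cone $\cC\cap\cQ$ in $\cQ$. It suffices to prove $\varphi(q)\ge0$ for each pure state $\varphi$.

\emph{Step 1: global variables act as numbers.}
Let $y$ be a global variable and $\tilde q\in\cC\cap\cQ$. The functional $t\mapsto\varphi(t\tilde q)$ is nonnegative on squares of $\R[y]$. By Lemma~\ref{lem:unit} and (C1),
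\[
\varphi(y^{2j}\tilde q)\le C\varphi(y^{2j}D)\le Cc_y^{2j}
\]
with $C$ independent of $j$. Repeated use of the Cauchy--Schwarz inequality gives
\[
|\varphi(y\tilde q)|\le\varphi(\tilde q)^{1-2^{-j}}\varphi(y^{2^j}\tilde q)^{2^{-j}},
\]
and hence $|\varphi(y\tilde q)|\le c_y\varphi(\tilde q)$. The two functionals $\varphi((c_y\pm y)\,\cdot\,)$ are therefore nonnegative on the cone, and their sum is $2c_y\varphi$. A nonnegative functional that vanishes at $D$ is zero, so extremality makes both of them multiples of $\varphi$. Consequently there is a homomorphism $\psi:\cS\to\R$ with
\[
\varphi(t\tilde q)=\psi(t)\varphi(\tilde q)\qquad(t\in\cS,\ \tilde q\in\cQ).
\]
Put $\bar s=\psi(s)$ and $\delta=\psi(D)=\varphi(D^2)\ge0$. Since $p_j(s)D\in\cC$, we have $\bar s\in K$. Evaluating $\varphi(D\tilde q)$ in two ways gives $\psi=\delta\varphi$ on $\cQ$. If $\delta>0$, then $\psi\ge0$ on $\cC$, because $\varphi(D^2t)=\delta\psi(t)$.

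\emph{Step 2: an operator model.}
Choose a finite list $z=(z_1,\dots,z_\ell)$ of local variables that starts with $e$ and contains those occurring in the moments $m_\mu$ of $q$. Choose it so that, for $k>n$, $z_k=\sP\mu_k$ with $\mu_k$ a monomial in $z_1,\dots,z_{k-1}$. Let $B$ be the box $\{|z_k|\le c_{z_k}\}$, and let $\mathcal I\subset\R[z]$ be the polynomials vanishing at $0$.

If $\delta>0$, put $\Phi=\psi$ and work on $\R[z]$. If $\delta=0$, put $\Phi=\varphi$ and work on $\mathcal I$. Let $H$ be the Hilbert space obtained from the semidefinite inner product $(u,v)=\Phi\av{uv}$. By (C1), the multiplications by the $z_k$ define commuting bounded self-adjoint operators $Z_k$, whose joint spectral measure $E$ is carried by
\[
\Omega=\{z\in B:\bar s+e\in K\}.
\]
By (C3) and \eqref{eq:bounded}, the formula $(u,\hat Pv)=\Phi\av{u\sP v}$ defines a bounded self-adjoint operator on $H$. It satisfies $\hat P\mu_k=z_k$.

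\emph{Step 3: the case $\delta>0$.}
The vector $1$ is cyclic, so $H=L^2(\Omega,\nu)$ for a probability measure $\nu$. We have $\hat P1=0$ and $\int e\,d\nu=0$. By (C2), the spectrum of $\hat P$ on $1^\perp$ lies in $[a,b]$. Apply \eqref{eq:edge} to polynomials with $u>0$ and $0<v<1$ on $B$. By density, $\hat Pv\le bv+\kappa$ almost everywhere, for every measurable $v$ with values in $[0,1]$.

Take a finite Borel partition of $\Omega$, discard the null cells, and let $\Pi$ be the averaging over cells. On step functions, $\Pi\hat P\Pi$ is a weighted pattern. By convexity the states $\bar s+\Pi e$ lie in $K$. This weighted snapshot has mean $\bar s$, and its local variables are
\begin{equation}
\hat z_k=\Pi z_k\ \ (k\le n),\qquad \hat z_k=\Pi\hat P\mu_k(\hat z)\ \ (k>n).
\label{eq:rec}
\end{equation}
They take values in $B$, where the $\mu_k$ are Lipschitz. As the mesh tends to zero, $\Pi\to I$ strongly, so $\hat z_k\to z_k$ in $L^2(\nu)$ by induction on $k$. The moments therefore tend to $\int\mu\,d\nu=\psi(m_\mu)$. Lemma~\ref{lem:weights} gives $\delta\varphi(q)=\psi(q)\ge0$.

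\emph{Step 4: splitting the case $\delta=0$.}
The disagreement can vanish because all deviations are small, or because few agents deviate. We separate the two effects, in the manner of the L\'evy--Khintchine formula.

Now $\psi$ vanishes on $\cQ$. Thus $\varphi(\var u)=(u,u)$ for $u\in\mathcal I$, and $aI\preceq\hat P\preceq bI$. Let $\sum_\mu q_\mu(s)m_\mu$ be the part of $q$ that is linear in the moments, and put $\bar q(z)=\sum_\mu q_\mu(\bar s)\mu$. Then $\varphi(q)=\varphi\av{\bar q}$.

Let $H_0=E(\{0\})H$ and $H_1=H_0^\perp$, and write $u=u^0+u^1$ accordingly. The $Z_k$ vanish on $H_0$. So monomials of degree at least two lie in $H_1$, and the $z_k^0$ span $H_0$. On $\Omega\setminus\{0\}$ define
\[
\nu(dz)=|z|^{-2}\textstyle\sum_k(E(dz)z_k,z_k),
\]
so that $\int|z|^2d\nu<\infty$. For $u,v\in\mathcal I$, the identity $Z_ku=u(Z)z_k$ gives $(E(dz)u,v)=uv\,\nu(dz)$ away from $0$. Also $|z|^4\R[z]$ is dense in $L^2(\nu)$, because polynomials are dense in $L^2(|z|^8\nu)$. We may therefore identify $H_1$ with $L^2(\nu)$, and $u^1$ with the function $u$. If $\sum\bar q_{kl}z_kz_l$ is the quadratic part of $\bar q$, then
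\begin{equation}
\varphi(q)=\sum_{k,l}\bar q_{kl}(z_k^0,z_l^0)+\int\bar q\,d\nu.
\label{eq:split}
\end{equation}

Apply \eqref{eq:edge} with $u=|z|^4\pi$, where $\pi$ is any polynomial positive on $B$. For polynomials with $0<v<1$ on $B$, and by a limit for $0\le v\le1$, we obtain
\begin{equation}
\big(\hat P(v-v(0))\big)^1\le bv+\kappa\qquad\nu\text{-a.e.}
\label{eq:ae}
\end{equation}
For $0\ne u\in\mathcal I$, the choices $v=\frac12\pm u/(2\max_B|u|)$ give $|(\hat Pu)^1|\le\Delta\max_B|u|$. As $j\to\infty$, the polynomials $u\,(1-|z|^2/\max_B|z|^2)^j$ tend to $0$ uniformly on $B$, and to $u^0$ in $H$. Hence $(\hat Pu^0)^1=0$. So $\hat P$ preserves $H_0$, and being self-adjoint it preserves $H_1$. It remains to show that both terms in \eqref{eq:split} are nonnegative.

\emph{Step 5: small deviations.}
For $k>n$ we have $z_k^0=\hat Pz_j^0$ if $\mu_k=z_j$, and $z_k^0=0$ if $\deg\mu_k\ge2$. Let $h\in H_0$ be a unit eigenvector of $\hat P$, with eigenvalue $\lambda\in[a,b]$, and put $\xi_k=(z_k^0,h)$. Take two agents with pattern $\lambda J\in\cls$ and states $s'\pm\tau(\xi_1,\dots,\xi_n)$, where $s'$ is interior to $K$. Their local variables are $\pm\tau\xi_k+O(\tau^2)$. Therefore
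\[
0\le q=\tau^2\sum_{\deg\mu=2}q_\mu(s')\mu(\xi)+O(\tau^3).
\]
Let $\tau\to0$, then $s'\to\bar s$, and sum over an orthonormal eigenbasis of $H_0$. This shows that the first term in \eqref{eq:split} is nonnegative.

\emph{Step 6: rare deviations.}
Assume $\nu\ne0$. For small $\varrho>0$, partition $\{z\in\Omega:|z|\ge\varrho\}$, up to a null set, into finitely many cells $A_1,A_2,\dots$ of positive measure. Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the span of their indicators, and let $(P_{kl})$ be the matrix of $\Pi\hat P\Pi$ in that basis.

Inequality \eqref{eq:ae} extends to $v=1_A$ and $v=1-1_A$, for any union $A$ of cells. To see this, approximate $1_A$ in $L^2(\nu)$ by smooth $[0,1]$-valued functions vanishing near $0$. Approximate these in $C^1(B)$ by $[0,1]$-valued polynomials. In the second approximation the error in $v-v(0)$ is $o(1)|z|$, which tends to zero in $L^2(\nu)$.

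For small $\tau>0$ add a node $0$ and set, for $k\ge1$,
\begin{gather*}
w_k=\tau\nu(A_k),\qquad w_0=1-\textstyle\sum_{k\ge1}w_k,\\
P_{k0}=-\textstyle\sum_{l\ge1}P_{kl},\qquad P_{0k}=w_kP_{k0}/w_0,
\end{gather*}
and $P_{00}=-\sum_{k\ge1}P_{0k}$. This matrix is self-adjoint in $\ell^2(w)$ and annihilates $\one$.

Let $k\ge1$ and let $S$ be a set of nodes not containing $k$. Average \eqref{eq:ae} over $A_k$, with $v$ the indicator of the cells in $S$, where node $0$ stands for the complement of all the cells. The result is $\sum_{l\in S}P_{kl}\le\kappa$, which is the row condition at $k$. At node $0$ the condition holds by symmetry if $\kappa=0$, and because that row is $O(\tau)$ if $\kappa>0$.

Modulo constants, every vector has $u_0=0$. Its quadratic form is then $\tau(u,\hat Pu)$, and its variance is $\tau(u,u)(1+O(\tau))$. So the eigenvalues on $\one^\perp$ are within $O(\tau)$ of $[a,b]$, and \eqref{eq:mix} is a weighted pattern for some $\eta=O(\tau)$.

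Give node $0$ the state $\bar s$, and the other nodes the states $\bar s+\Pi e$. The mean is $\bar s+O(\tau)$. By induction, the local variables are $O(\tau)$ at node $0$ and $\hat z+O(\tau)$ elsewhere, with $\hat z$ defined by \eqref{eq:rec}. In particular $\hat z$ takes values in $B$. Lemma~\ref{lem:weights} gives
\[
0\le q=\tau\int\bar q(\hat z)\,d\nu+O(\tau^2),
\]
so the integral is nonnegative. Finally let $\varrho$ and the mesh tend to zero. Then $\Pi\to I$ strongly, and $\hat z\to z$ in $L^2(\nu)$ as in Step~3. Since $|\bar q(\hat z)-\bar q(z)|\le C(|\hat z|+|z|)|\hat z-z|$, we conclude that $\int\bar q\,d\nu\ge0$.
\end{proof}

\subsection{Functions built from trajectories}

Fix smooth, compactly supported maps $\tilde f,\tilde g$ that agree with $f,g$ on $K_1$, and put $F(x)=\tilde f(x)+P\tilde g(x)$. This field is bounded in $\|\cdot\|_\infty$ and Lipschitz in both $\|\cdot\|_\infty$ and $\|\cdot\|$, uniformly over $\cls$. For a snapshot $(P,x)$, let $x(t)$, $t\in\R$, be the solution of $\dot x=F(x)$ with $x(0)=x$, and let $D(t)=\var x(t)$. By \eqref{eq:var}, $\var F(x)\le C\var x$, so
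\begin{equation}
\exp(-C|t|)D(0)\le D(t)\le\exp(C|t|)D(0).
\label{eq:gron}
\end{equation}

\begin{lem}\label{lem:approx}
Let $h$ be a smooth vector-valued map on $\R^n$, and let $Y(t)=\var h(x(t))$. Let $\omega$ be continuous on $[t_0,t_1]$. For every $\epsilon>0$ there is $V\in\cQ$ such that, on all snapshots,
\[
\Big|V-\int_{t_0}^{t_1}\omega Y\,dt\Big|+\Big|\dot V-\int_{t_0}^{t_1}\omega\frac{dY}{dt}\,dt\Big|\le\epsilon D.
\]
\end{lem}
\begin{proof}
Consider maps $u$ that assign a vector of $\R^N$ to each snapshot. Define $\|u\|_*$ as $\sup\|u\|_\infty$ plus the least $C$ such that $\var u\le C^2D$ on all snapshots. By \eqref{eq:var}, the maps of finite norm form a Banach algebra $\mathcal B$. Averaging and multiplication by $P$ are bounded on $\mathcal B$, so it contains the values of $\cA$. For a smooth function $\phi$ and a tuple $u$, \eqref{eq:var} also gives
\begin{equation}
\|\phi(u)\|_*\le\sup|\phi|+\sup|\nabla\phi|\,\textstyle\sum_k\|u_k\|_*,
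\label{eq:comp}
\end{equation}
where the suprema are over a box containing the values of $u$.

Let $\mathcal G$ be the closure of $\{(u,\dot u):u\in\cA\}$ in $\mathcal B\times\mathcal B$. It is stable under $P$. The map $(u,v)\mapsto(\phi(u),\nabla\phi(u)\cdot v)$ sends $\mathcal G^n$ into $\mathcal G$. For polynomial $\phi$ this follows from the continuity of products. For smooth $\phi$ it follows from \eqref{eq:comp} and polynomial approximation in $C^2$ on a box. The map is Lipschitz on bounded sets: write $\phi(u)-\phi(\tilde u)$ as a smooth function of $(u,\tilde u)$ times $u-\tilde u$, and do the same for $\nabla\phi$.

Consequently the equation
\[
\tfrac{d}{dt}(u,v)=\big(F(u),\tfrac{\partial F}{\partial x}(u)v\big),\quad (u,v)(0)=(x,F(x)),
\]
has a local solution in $\mathcal G^n$. The solution exists for all $t\in\R$, because $F$ grows at most linearly by \eqref{eq:comp} and the equation for $v$ is linear. On each snapshot it equals $(x(t),\frac{d}{dt}x(t))$. Thus each component of $(h(x(t)),\frac d{dt}h(x(t)))$ is a continuous curve in $\mathcal G$.

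The covariance of $u,v\in\mathcal B$ is at most $\|u\|_*\|v\|_*D$ in modulus. So, with errors that are arbitrarily small multiples of $D$, we can replace both integrals by Riemann sums with the same nodes, and then replace the finitely many elements of $\mathcal G$ involved by pairs $(u_k,\dot u_k)$ with $u_k\in\cA$. The resulting linear combination of the $\var u_k$ is the required $V$.
\end{proof}

Estimate \eqref{eq:uc} says nothing once a single agent leaves the region. The next lemma replaces this constraint by a penalty. Its selection of a gap between group sizes is a device familiar from graph regularity arguments.

\begin{lem}\label{lem:penalty}
Let $0<\epsilon\le1/4$ and $T,\theta>0$. Suppose that $D(0)\le\theta D(-T)$ for all solutions of \eqref{eq:sys}, with $P\in\cls$, that stay in $K_{4\epsilon}^N$ during $[-T,0]$. Let $\zeta:\R^n\to[0,1]$ be smooth, equal to $0$ on $K$ and to $1$ outside $K_\epsilon$. Put $h(\xi)=(\zeta(\xi),\zeta(\xi)\xi)$ and $Y(t)=\var h(x(t))$. Then there is $M>0$ such that, for all snapshots,
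\begin{equation}
D(0)\le2\theta D(-T)+M\int_{-T}^0Y\,dt.
\label{eq:penalty}
\end{equation}
\end{lem}
\begin{proof}
Let $\beta$ be the number of agents that are outside $K_{3\epsilon}$ at some time in $[-T,0]$. We first prove
\begin{equation}
\sqrt{D(0)}\le\sqrt{\theta D(-T)}+C\sqrt{\beta/N}.
\label{eq:removal}
\end{equation}
We may assume $\beta\ge1$. The paths of the agents end in $K$ and have uniformly bounded speed. Let $\delta>0$, to be fixed below. By the Arzel\`a--Ascoli theorem, the agents can be divided into at most $m=m(\delta)$ \emph{types}, so that paths of the same type stay within $\delta$ of each other.

Fix an integer $L\ge\max(2,(1+\Delta)m/\delta)$. One of the intervals $(\beta L^j,\beta L^{j+1}]$, $0\le j\le m$, contains the size of no type. Put $\varrho=\beta L^j$. Each type is then \emph{small}, of size at most $\varrho$, or \emph{large}, of size greater than $L\varrho$. The union $X$ of the small types has $|X|\le m\varrho$. If no type is large, then $N\le mL^m\beta$, and \eqref{eq:removal} holds because $D(0)$ is bounded. Suppose otherwise. A large type has more than $\beta$ agents, so all its paths stay in $K_{3\epsilon+\delta}$.

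At most $\Delta m\varrho/\delta\le L\varrho$ agents $i$ have $\sum_{j\in X}|P_{ij}|>\delta$. In each large type choose a \emph{group} of exactly $L\varrho$ agents that contains all such agents of that type, and choose a representative of the group. Then add $X$ to one of the groups. The union $S$ of the groups has $|S|\le2mL^{m+1}\beta$. Let $\Pi$ average over each group and leave the other agents unchanged. With $|P|=(|P_{ij}|)$, our choices give
\begin{equation}
\|\Pi1_X\|_\infty\le\delta,\qquad\big\|\Pi|P|1_X\big\|_\infty\le\delta.
\label{eq:small}
\end{equation}
The pattern
\[
P'=bI-\Pi W\Pi=\Pi P\Pi+b(I-\Pi)
\]
lies in $\cls$: the first expression gives \eqref{eq:row}, and the second gives the spectral bounds. Let $F'$ be the field $F$ with $P'$ in place of $P$.

Obtain $\xi(t)$ from $x(t)$ by giving each member of a group the state of its representative. Then $\xi_i(t)\in K_{3\epsilon+\delta}$ for all $i$, $|\xi_i-x_i|\le\delta+C1_X(i)$, and $\xi_i=x_i$ outside $S$. Moreover $F'(\xi)=\Pi F(\xi)$. For $y=\Pi x$ we thus have $y-\xi=\Pi(x-\xi)$ and
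\[
\dot y-F'(y)=\Pi\big(F(x)-F(\xi)\big)+F'(\xi)-F'(y).
\]
Both $y-\xi$ and $\dot y-F'(y)$ are at most $C\delta$ in $\|\cdot\|_\infty$, by \eqref{eq:small}, and at most $C\sqrt{|S|/N}$ in $\|\cdot\|$. Let $x'$ solve $\dot x'=F'(x')$ with $x'(-T)=y(-T)$. Gronwall's inequality gives, on $[-T,0]$,
\[
\|x'-\xi\|_\infty\le C\delta,\qquad\|x'-x\|\le C\sqrt{|S|/N},
\]
where $C$ does not depend on $\delta$. Fix $\delta$ so that $(C+1)\delta\le\epsilon$. Then $x'$ stays in $K_{4\epsilon}^N$, so it solves \eqref{eq:sys} with pattern $P'$ and the hypothesis applies to it. Since $\sqrt{\var}$ is $1$-Lipschitz for $\|\cdot\|$, \eqref{eq:removal} follows.

Squaring \eqref{eq:removal} and taking $C\ge1$, we obtain
\[
D(0)\le2\theta D(-T)+C\min\{\beta/N,D(0)\}.
\]
It remains to bound this minimum by $C\int Y$. The states are bounded, so $\zeta(x_i)|x_i-x_j|\le C|h(x_i)-h(x_j)|$, and
\[
Y\ge\frac c{N^2}\sum_{i,j}\zeta(x_i)^2|x_i-x_j|^2.
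\]
Cut $[-T,0]$ into a fixed number $k$ of equal intervals on which no agent moves by more than $\epsilon$. Throughout one of them, at least $\beta/k$ agents are outside $K_{2\epsilon}$. Consider a time $t$ in that interval. If at least half of the agents are in $K_\epsilon$, then $Y(t)\ge c\epsilon^2\beta/(2kN)$. If not, then $Y(t)\ge cD(t)/2$, because $N^{-1}\sum_j|x_i-x_j|^2\ge D(t)$ for every $i$. Integrating and using \eqref{eq:gron} ends the proof.
\end{proof}

\subsection{The necessary and sufficient test}

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys} with polynomial $f,g$, under Assumptions~\ref{ass:P} and~\ref{ass:K}. For $\alpha\ge0$ the following are equivalent.
\begin{itemize}
\item[(i)] For some $r\in\mathbb N$ there is $V\in\cQ$, of grade at most $r$, that solves the LMI problem
\begin{equation}
V-D\in\cC_r,\qquad-\dot V-2\alpha V-D\in\cC_r.
\label{eq:lmi}
\end{equation}
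\item[(ii)] Uniform consensus holds on some neighbourhood of $K$, at some rate greater than $\alpha$.
\end{itemize}
If $K$ is invariant, they are also equivalent to:
\begin{itemize}
\item[(iii)] Uniform consensus holds on $K$, at some rate greater than $\alpha$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{(i) implies (ii).} By Lemma~\ref{lem:unit}, $D\le V\le CD$ and $\dot V+2\alpha V\le-D$ on all snapshots. Dilate the states by the factor $1+\eta$ about a fixed interior point of $K$. Each $m_\mu$ is multiplied by a power of $1+\eta$, and $s$ moves by $O(\eta)$. Since $|m_\mu|\le CD$ and the variables are bounded, a fixed element of $\cQ$ changes by at most $C\eta D$. So for small $\eta>0$ we have $D/2\le V\le CD$ and
\[
\dot V+2\alpha V\le-D/2\le-V/(2C)
\]
whenever all agents lie in the dilated set. That set is a neighbourhood of $K$, by convexity. Integration gives (ii).

\emph{(ii) implies (i).} Let \eqref{eq:uc} hold on $K_{4\epsilon}$, where $\epsilon\le1/4$, with constant $C_0$ and rate $\alpha'>\alpha$. Choose $T$ so large that $\theta=C_0\exp(-2\alpha'T)$ satisfies $4\theta\le\exp(-2\alpha T)$. Take $Y$ and $M$ from Lemma~\ref{lem:penalty}. Let $\omega$ solve $\dot\omega=2\alpha\omega+2M$ with $\omega(-T)=0$, so that $\omega\ge0$ on $[-T,0]$. On snapshots define
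\begin{align*}
U&=\int_{-T}^0\big(\exp(2\alpha t)D(t)+\omega(t)Y(t)\big)\,dt,\\
U^\bullet&=\int_{-T}^0\Big(\exp(2\alpha t)\frac{dD}{dt}+\omega(t)\frac{dY}{dt}\Big)\,dt.
\end{align*}
By \eqref{eq:gron}, $U\ge cD(0)$. Integrate by parts and use $Y(0)=0$. Then \eqref{eq:penalty}, multiplied by two, gives
\begin{align*}
U^\bullet+2\alpha U&=D(0)-\exp(-2\alpha T)D(-T)-2M\!\int_{-T}^0\!Y\,dt\\
&\le-D(0).
\end{align*}
Apply Lemma~\ref{lem:approx} to each of the two terms of $U$. We obtain $V\in\cQ$ with $V\ge cD/2$ and $-\dot V-2\alpha V\ge D/2$ on all snapshots. After scaling $V$, both left-hand sides are at least $2D$. By Lemma~\ref{lem:pos}, both expressions in \eqref{eq:lmi} lie in $\cC$, and hence in some $\cC_r$.

\emph{Invariant sets.} Clearly (ii) implies (iii). Assume (iii) and invariance. Then $x(t)$ solves \eqref{eq:sys} in $K^N$ for $t\ge0$. Take $U=\int_0^T\exp(2\alpha t)D(t)\,dt$, with the corresponding $U^\bullet$. Again $U\ge cD(0)$, and for large $T$
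\[
U^\bullet+2\alpha U=\exp(2\alpha T)D(T)-D(0)\le-D(0)/2.
\]
Lemmas~\ref{lem:approx} and~\ref{lem:pos} give (i) as before.
\end{proof}

This solves Problem~\ref{prob} under the two assumptions. The size of \eqref{eq:lmi} depends on $r$, $n$, the degrees of $f,g$ and the description of $K$, and a single solution serves for all $N$. If $K$ is invariant and uniform consensus holds on it, the supremum of the feasible $\alpha$ increases with $r$ to the optimal uniform rate on $K$. Without any invariance, uniform consensus holds on every bounded set, at a rate that may depend on the set, if and only if (i) holds with $\alpha=0$ for every ball $K$.

\section{Variation on the main result}

Pattern matrices were never diagonalised above, and eigenvectors were used only in Step~5. Replacing that step lets us treat directed graphs.

\begin{ass}\label{ass:dir}
Numbers $b>0$ and $0<\sigma<1$ are given. The class $\cls$ consists of all $P=bI-W$, of any size, such that $W/b$ is doubly stochastic and the largest singular value of $WJ$ is at most $\sigma b$.
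\end{ass}

The Laplacian of any strongly connected, weight-balanced directed graph with nonnegative weights lies in such a class: take $b>\max_iP_{ii}$, so that $W^\top W$ is irreducible. We set $\kappa=0$ and $\Delta=2b$. In the definition of $\cC$ and $\cC_r$ we replace (C2) and (C3) by the terms
\begin{equation}
\sigma^2b^2\var u-\var(\sW u).
\label{eq:C5}
\end{equation}

\subsection{The Mehler operator}

\begin{lem}[{\cite[Chapter~4]{janson}}]\label{lem:mehler}
Let $\nu_0$ be the standard Gaussian measure on a Euclidean space $H_0$, and let $A$ be a linear map of $H_0$ with norm at most $\sigma<1$. The operator
\[
(\mathcal Ou)(\xi)=\int u\big(A^\top\xi+(I-A^\top A)^{1/2}\xi'\big)\,\nu_0(d\xi')
\]
on $L^2(\nu_0)$ preserves positivity, constants and means. It maps the linear function $(\cdot,h)$ to $(\cdot,Ah)$, and its norm on functions of zero mean is at most $\sigma$.
\end{lem}

\subsection{Second main result}

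\begin{thm}\label{thm:dir}
Theorem~\ref{thm:main} remains true when Assumption~\ref{ass:P} is replaced by Assumption~\ref{ass:dir}, and (C2), (C3) by \eqref{eq:C5}.
\end{thm}
\begin{proof}
Apart from Lemmas~\ref{lem:unit} and~\ref{lem:pos}, the proof of Theorem~\ref{thm:main} uses only three properties of $\cls$: zero row and column sums, the bound $\Delta$ on absolute row and column sums, and stability under $W\mapsto\Pi W\Pi$. All three still hold. We check the lemmas on certificates.

\emph{Lemma~\ref{lem:unit}.} We have $\sP u=b(u-\av u)-(\sW u-\av{\sW u})$. The parallelogram identity and \eqref{eq:C5} give $\Delta^2\av{u^2}-\av{(\sP u)^2}\in\cC$, which is what the induction needs.

\emph{Lemma~\ref{lem:weights}.} A weighted pattern now has $W\ge0$ entrywise, $P\one=0$, $w^\top P=0$, and $WJ_w$ of norm at most $\sigma b$ in $\ell^2(w)$. Take $\lambda_*=b$ in \eqref{eq:mix}. This makes all entries of $W$ positive and multiplies that norm by $1-\eta$. The rational perturbation and the splitting of nodes then work as before.

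\emph{Lemma~\ref{lem:pos}, Steps 1--3.} By the Cauchy--Schwarz inequality and \eqref{eq:C5}, the operator $\hat P$ is well defined and bounded. If $\delta>0$, then $\hat P1=\hat P^*1=0$, and $bI-\hat P$ has norm at most $\sigma b$ on $1^\perp$. So the compressions in Step~3 are weighted patterns. If $\delta=0$, then $bI-\hat P$ has norm at most $\sigma b$ on $H$.

\emph{Step 4.} For $u,v\in\cM$, take $G=vu'$ and $h=Cv$ in (C4) to get $\av{v\sW u}\in\cC$. Since $\av{\sP u}=0$, this yields \eqref{eq:ae} for $\hat P^*$ as well. Both $\hat P$ and $\hat P^*$ therefore preserve $H_0$, and so both preserve $H_1$.

\emph{Step 5.} Apply Lemma~\ref{lem:mehler} to the restriction $A$ of $I-\hat P/b$ to $H_0$. If $\Pi$ averages over a finite partition of $(H_0,\nu_0)$, then $b\Pi(I-\mathcal O)\Pi$ is a weighted pattern on step functions. Take the states with components $s'_k+\tau\Pi(\cdot,z_k^0)$, $k\le n$, which lie in $K$ for small $\tau$. The local variables are $\tau\hat z+O(\tau^2)$. Here, for $k>n$, $\hat z_k=b\Pi(I-\mathcal O)\hat z_j$ if $\mu_k=z_j$, and $\hat z_k=0$ if $\deg\mu_k\ge2$. Letting $\tau\to0$ and $s'\to\bar s$ gives $\sum\bar q_{kl}\int\hat z_k\hat z_l\,d\nu_0\ge0$. Along partitions with $\Pi\to I$ strongly, $\hat z_k\to(\cdot,z_k^0)$ in $L^2(\nu_0)$. So the first term of \eqref{eq:split} is nonnegative.

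\emph{Step 6.} Define instead $P_{0l}=-\sum_{k\ge1}w_kP_{kl}/w_0$ for $l\ge1$, and keep the other definitions. Then $P\one=0$ and $w^\top P=0$. The rows $k\ge1$ of $W$ are nonnegative by \eqref{eq:ae}. Next, $P_{0l}\le0$ by \eqref{eq:ae} for $\hat P^*$, with $v=1-1_A$ and $A$ the union of all the cells. Also $W_{00}=b+O(\tau)$. For vectors $u,v$ vanishing at node $0$, the covariance of $u$ and $Wv$ is
\[
\tau\big(u,(bI-\hat P)v\big)-b\tau^2\int u\,d\nu\int v\,d\nu.
\]
Hence $WJ_w$ has norm at most $\sigma b+O(\tau)$, and \eqref{eq:mix} is a weighted pattern for some $\eta=O(\tau)$. The rest of the step is unchanged.
\end{proof}

\section{Examples}

Both examples use Assumption~\ref{ass:P} with $\kappa=0$ and $0<a<b$. They are treated analytically.

\subsection{A cubic agent}

Let $n=1$, $f(\xi)=\xi^2(1-\xi)$, $g(\xi)=-\xi$ and $K=[0,1]$, which is invariant. We show that \eqref{eq:lmi} with $\alpha=0$ is feasible at some level \emph{if and only if $a>1/4$}.

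Write $f$ for $f(x)$. We have $\frac12\dot D\le\av{ef}-aD$ and $\dot s=\av f\ge0$, so $\int_0^\infty\av f\,dt\le1$. We claim that for every $\eta>0$ there is $C$ with
\begin{equation}
\av{ef}\le\big(\tfrac14+\eta+C\av f\big)D.
\label{eq:ex}
\end{equation}
Indeed, the difference quotients of $f$ at $s$ are at most $\frac14+\frac s2-\frac34s^2$. This proves \eqref{eq:ex} for $s\le2\eta$ and for $s\ge2/3$, and it gives $\av{ef}\le D/3$ in all cases. For the remaining values of $s$,
\[
D=s(1-s)-\av{x(1-x)}\ge2\eta/3-\av f^{1/2},
\]
while $\av{ef}\le\av f$. So $\av{ef}\le D/4$ when $\av f$ is below a threshold depending on $\eta$. Above that threshold, the bound $D/3$ gives \eqref{eq:ex} for large $C$. Integrating \eqref{eq:ex} yields uniform consensus on $K$ at every positive rate below $a-1/4$, and Theorem~\ref{thm:main} applies.

If $a\le1/4$, choose $\xi\in(0,1)$ with $f(\xi)=a\xi$. Take $P=aJ$, and start one agent at $\xi$ and all the others at $0$. As $N\to\infty$, their displacements on any bounded time interval tend to zero. So $D(t)/D(0)\to1$, and uniform consensus fails. Note that this is a failure of uniformity in $N$.

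By comparison, when $a<1/3$ no positive definite $C^1$ function of the relative states is nonincreasing, even for $N=2$. Take $P=aJ$ and $x_{1,2}=\frac13\pm\frac d2$. Then $\dot d=(\frac13-a-\frac{d^2}4)d>0$ for small $d>0$. Such a function would satisfy $V'(d)\le0$ for all these $d$, which contradicts its positivity. This excludes all the candidates of \cite{ms}, constant contraction metrics, and polynomials of any degree in the relative states.

A candidate of grade three already goes below $1/3$. For $V=(2-s)D$, expansion gives
\begin{align*}
&-\tfrac12\dot V-\big(a-\tfrac8{25}\big)V\\
&\quad=(2-s)\Big(\av{e\sP e}-aD+\var\big(e^2-\tfrac{1-3s}2e\big)\Big)\\
&\qquad+\tfrac12D\av{(1-s-e)e^2}+2(1-s)D^2\\
&\qquad+\tfrac{D}{400}\big(5(1-s)(10s-3)^2+200s^2-83s+11\big).
\end{align*}
Each line is nonnegative on snapshots, since $83^2<4\cdot200\cdot11$. By Lemma~\ref{lem:pos}, a multiple of $V$ solves \eqref{eq:lmi} at some level whenever $0\le\alpha<a-8/25$.

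\subsection{Lorenz agents}

As in \cite{ms}, let $g(\xi)=-k\xi$ with $k>0$, and
\[
f(\xi)=\big(\sigma_l(\xi_2-\xi_1),\ \xi_1(\rho_l-\xi_3)-\xi_2,\ \xi_1\xi_2-\beta_l\xi_3\big)
\]
with positive parameters. The function $U(\xi)=\xi_1^2+\xi_2^2+(\xi_3-\rho_l-\sigma_l)^2$ satisfies
\[
\tfrac12\nabla U\cdot f=-\sigma_l\xi_1^2-\xi_2^2-\beta_l\xi_3(\xi_3-\rho_l-\sigma_l).
\]
This is at most $-1$ where $U\ge U_0$, for $U_0$ large enough. At an agent that maximises $U(x_i)$, the coupling cannot increase $U$, by convexity. So the ball $K=\{U\le U_0\}$ is invariant, and every solution enters $K^N$ in finite time.

By Theorem~\ref{thm:main}, some level of the hierarchy is feasible for exactly those $(k,a,b)$ for which uniform consensus holds on $K$, and the certified rates then tend to the optimal one. Any feasible level proves consensus from every initial condition in $\R^{3N}$, for every $N$.

\section{Conclusion}

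Uniform exponential consensus of polynomial agents near a compact convex set satisfying Assumption~\ref{ass:K} is equivalent to the feasibility of one level of an LMI hierarchy in which the number of agents does not appear. This holds for constant symmetric patterns with bounded spectrum and bounded negative weights, and for balanced directed graphs with a singular value bound. The LMIs grow quickly with the level, and our proof does not bound the level that is needed. Such bounds, and the case of switching patterns, are left open.

\end{document}
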